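# Sharp bounds on the total weight of distance-to-set penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Soft constraints can be added to an optimization model as a weighted sum of squared distances to closed sets. The sum of the weights is then the proximal parameter of the self-stabilizing algorithms designed for such models. We ask how large this total weight must be for the penalty to reproduce a prescribed function on a cube of $\mathbb R^n$, uniformly within $\varepsilon$ and up to an additive constant. On the line, the required weight tends to the upper curvature of the function as $\varepsilon\to0$. We show that this fails in every fixed dimension $n\ge2$. For functions with a 1-Lipschitz gradient, the worst-case weight has exact order $\log(1/\varepsilon)$. A concave modulus of continuity for the Hessian guarantees bounded weight if and only if it satisfies Dini's condition. The lower bounds allow any number of arbitrary closed sets. For $n\ge3$, the negative of the support function of a full-dimensional simplicial polytope needs arbitrarily little weight if the vertices lie on a sphere, and weight of order $1/\varepsilon$ otherwise.

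**KEYWORDS** Soft constraints; squared distance functions; semiconcavity; metric entropy

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 41A46; 49J52; 90C26

## 1. Introduction

A modeller who wishes to discourage certain operating conditions without forbidding them has two options. One is to write down a cost, such as the wear of a battery as a function of its temperature and state of charge. The other is to name preferred regions and charge for the distance to them. The second option leads to the model studied by van Ackooij and de Oliveira [1]:

$$\min_{x\in X}\ f(x)+\Pi(x),\qquad \Pi:=\sum_{i=1}^m\rho_i\,\mathrm d^2_{K_i},\qquad \mathrm d^2_K(x):=\min_{p\in K}\tfrac12\|x-p\|^2. \tag{1}$$

Here $\rho_i>0$, and the sets $K_i\subset\mathbb R^n$ are nonempty and closed, but need not be convex. The appeal of (1) is that $\Pi$ can be handled through projections alone; see also [2, 3].

At a point $\hat x$ with projections $p_i\in\mathrm P_{K_i}(\hat x)$, both algorithms in [1] replace $\Pi$ by

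$$\sum_{i=1}^m\frac{\rho_i}2\|x-p_i\|^2=\Pi(\hat x)+\Big\langle\sum_{i=1}^m\rho_i(\hat x-p_i),\,x-\hat x\Big\rangle+\frac\rho2\|x-\hat x\|^2,\qquad \rho:=\sum_{i=1}^m\rho_i,$$

and add no further stabilization. The *total weight* $\rho$ therefore fixes the step size of the subproblem at $1/\rho$. This weight depends on the sets used to express the preference, and not only on the preference itself. It is thus natural to ask which costs can be imitated by soft constraints, and at what total weight.

We fix $X=[-1,1]^n$ and write $\|g\|_Y:=\sup_Y|g|$. Since additive constants do not affect (1), we define, for $\psi$ continuous on $X$,

$$W_\varepsilon(\psi):=\inf\Big\{\sum_{i=1}^m\rho_i:\ \Big\|\psi-\kappa-\sum_{i=1}^m\rho_i\mathrm d^2_{K_i}\Big\|_X\le\varepsilon\Big\},\qquad W(\psi):=\sup_{\varepsilon>0}W_\varepsilon(\psi).$$

The infimum runs over all $m\ge0$, all weights, all nonempty closed sets and all $\kappa\in\mathbb R$.

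One obstruction is classical. Asplund's function [4]

$$h_K(x):=\tfrac12\|x\|^2-\mathrm d^2_K(x)=\max_{p\in K}\big\{\langle p,x\rangle-\tfrac12\|p\|^2\big\}$$

is convex. Hence $W(\psi)$ is at least the *upper curvature* $\bar\mu(\psi)$, the least $\mu\ge0$ for which $\frac\mu2\|\cdot\|^2-\psi$ is convex on $X$ (and $+\infty$ if there is none). This is the only obstruction on the line. It is also the only one if a dummy variable may be added, by the lifting that turns power diagrams into sections of Voronoi diagrams [5]. One might therefore expect curvature to control $W$ in general. We show that it does not.

To our knowledge, $W$ has not been studied before. Kunisch and Vásquez-Varas [6] approximate semiconcave functions by smoothed minima of smooth functions, whereas (1) permits only sums of squared distances. Bauschke, Bui and Wang [7] study when a sum or convex combination of projectors onto convex sets is again a projector. The closest question in spirit concerns the least total weight of a shallow neural network [8]. There the building blocks form a finite-dimensional family and the Radon transform gives the answer. Ours are indexed by all closed sets.

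Our results are the following.

- For fixed $n\ge2$, consider the functions with a 1-Lipschitz gradient whose Hessian has a given concave modulus of continuity $\omega$, normalized as in Assumption 2.1. For small $\varepsilon$, the worst-case value of $W_\varepsilon$ has exact order $\int_{\sqrt\varepsilon}^1\omega(t)\,dt/t$ (Theorem 3.5). Without a continuity requirement on the Hessian, the order is $\log(1/\varepsilon)$.
- In particular, a Hölder continuous Hessian gives $W<\infty$, while for $n\ge2$ a Baire-generic $C^2$ function has $W=\infty$ (Corollary 3.6).
- For $n\ge3$, we determine the order of $W_\varepsilon$ for the negative of the support function of any full-dimensional simplicial polytope (Theorem 4.1). In $\mathbb R^3$, the function $-\max\{|x_1|,|x_2|,|x_3|\}$ has $W=0$, whereas $-\max\{|x_1|,|x_2|,2|x_3|\}$ needs weight of order $1/\varepsilon$.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences, and $\partial$ is the convex subdifferential. We use two elementary facts. First,

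$$p\in\mathrm P_K(x)\quad\Longrightarrow\quad p\in\mathrm P_K(y)\subset\partial h_K(y)\quad\text{for all }y\in[x,p]. \tag{2}$$

Second, let $Y$ be a polytope with vertex set $V$, let $y_0$ be the mean of its vertices, and set $\Gamma_Y(h):=|V|^{-1}\sum_{v\in V}h(v)-h(y_0)$. If $h$ is convex and $\ell$ is an affine minorant with $\ell(y_0)=h(y_0)$, then

$$0\le h-\ell\le|V|\,\Gamma_Y(h)\quad\text{on }Y, \tag{3}$$

because $h-\ell$ attains its maximum over $Y$ at a vertex.

Section 2 constructs penalties of small weight, Section 3 proves the matching lower bound, and Section 4 treats polyhedral functions.

## 2. Penalties of small weight

It follows from the definition that $W$ is subadditive and positively homogeneous, and that

$$W_\varepsilon(\psi)\le W(\psi')\quad\text{whenever }\|\psi-\psi'\|_X<\varepsilon. \tag{4}$$

In particular, $W$ is lower semicontinuous under uniform convergence.

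Let $a_1,\dots,a_m$ have equal norms, and take $K=\{x_0+a_j/\rho:\ j=1,\dots,m\}$. Up to a constant, $\rho\,\mathrm d^2_K(x)$ equals $\frac\rho2\|x-x_0\|^2-\max_j\langle a_j,x-x_0\rangle$. Letting $\rho\downarrow0$ gives

$$W\Big(-\max_j\langle a_j,\cdot-x_0\rangle\Big)=0. \tag{5}$$

Thus affine functions, and the functions $-t|x_i-s|$ with $t\ge0$, have $W=0$.

We first collect the easy cases. Item (a) shows that $W_\varepsilon$ is always finite, and that few sets suffice when the weight is unrestricted.

**Proposition 2.1 (Elementary cases):** *Let $\psi$ be continuous on $X$.*

*(a) If $0\le\psi\le1$, then for every $k\ge1$ some penalty $\Pi$ with $2k$ sets satisfies $0\le\psi-\Pi\le(3/4)^k$ on $X$.*

*(b) We have $W(\psi)\ge\bar\mu(\psi)$. Equality holds if $\psi(x)=\sum_i\psi_i(x_i)$, and so always when $n=1$.*

*(c) If $\psi$ is Lipschitz, $\mu>0$ and $\mu\ge\bar\mu(\psi)$, then there is a compact set $K\subset\mathbb R^{n+1}$ such that $\psi-\mu\,\mathrm d^2_K(\cdot,0)$ is constant on $X$.*

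***Proof:*** (a) Let $g$ be continuous with $0\le g\le M$, where $M>0$. Choose $s>0$ smaller than the distance between the compact sets $A=\{g\le M/2\}$ and $A'=\{g\ge3M/4\}$. Put

$$K_0=A\cup\{x:x_1\in2s\mathbb Z\},\qquad K_1=A\cup\{x:x_1\in s+2s\mathbb Z\}.$$

The distances from any point to the two families of hyperplanes add up to $s$. Hence $\Pi=Ms^{-2}(\mathrm d^2_{K_0}+\mathrm d^2_{K_1})$ is at most $M/2$, vanishes on $A$, and is at least $M/4$ on $A'$. Therefore $0\le g-\Pi\le3M/4$, and we iterate.

(b) For a penalty of total weight at most $\mu$, the function $\frac\mu2\|\cdot\|^2-\Pi$ is convex. This property passes to uniform limits, which proves the inequality. If $\psi$ is separable and $\mu=\bar\mu(\psi)<\infty$, then $\psi-\mu\,\mathrm d^2_{\{0\}}$ is a sum of continuous concave functions of one variable. Their piecewise linear interpolants have $W=0$ by (5), so $W(\psi)\le\mu$.

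(c) On $X$, the convex Lipschitz function $\frac12\|\cdot\|^2-\psi/\mu$ is the maximum of $\langle a,\cdot\rangle-t$ over a compact set of pairs $(a,t)$. For large $M$, let $K$ consist of the corresponding points $\big(a,\sqrt{2t+M-\|a\|^2}\big)$. Then $\mathrm d^2_K(x,0)=\psi(x)/\mu+M/2$. ■

The functions of main interest are described next.

**Assumption 2.1 (Smoothness class):**

(a) (*Modulus*) The function $\omega:(0,\infty)\to(0,\infty)$ is concave and nondecreasing, with $\omega(1)=1$.

(b) (*Functions*) The class $\mathcal F_\omega$ consists of all $\psi:\mathbb R^n\to\mathbb R$ with a 1-Lipschitz gradient such that $\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le2\omega(\|x-y\|)$ for all distinct $x,y$ outside a null set.

For $\omega\equiv1$, the condition on the Hessian is automatic. If $\omega(0+)=0$, the members of $\mathcal F_\omega$ are $C^2$. Concavity gives $\omega(st)\le\max\{1,s\}\,\omega(t)$. We set

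$$I_\omega(\varepsilon):=\int_{\sqrt\varepsilon}^1\frac{\omega(t)}t\,dt,$$

and note that $I_\omega(\varepsilon)\ge1/2$ for $\varepsilon\le1/4$.

### 2.1. Upper estimates

Apart from singletons, we only use complements of disjoint balls centred on a lattice. Projecting onto such a set amounts to rounding to the lattice and, if necessary, moving radially. Let $b_r(x):=\frac12\max\{r-\|x\|,0\}^2$ and $\beta_r:=b_r/\int b_r$.

**Lemma 2.2:** *Let $g:\mathbb R^n\to\mathbb R$ be continuous, with $|g|\le M$ at all points within distance $r$ of $X$. Then $W(g*\beta_r)\le CM/r^2$.*

***Proof:*** For $y\in[0,2r]^n$ and $t\in[-M,M]$, let $K_{y,t}$ be the complement of the union of the open balls of radius $r$ centred at those $z\in y+2r\mathbb Z^n$ with $g(z)>t$. The balls are disjoint, so $\mathrm d^2_{K_{y,t}}$ is the sum of the functions $b_r(\cdot-z)$ over these centres. For $x\in X$ it follows that

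$$\int_{[0,2r]^n}\int_{-M}^M\mathrm d^2_{K_{y,t}}(x)\,dt\,dy=\int(g(z)+M)\,b_r(x-z)\,dz.$$

Thus $g*\beta_r+M$ is an average of squared distance functions, multiplied by $2M(2r)^n/\int b_r=CM/r^2$. These functions are uniformly bounded and $r$-Lipschitz, so they lie in a compact subset of $C(X)$. Their average is therefore a uniform limit of finite convex combinations of them. ■

We combine the lemma with a standard dyadic decomposition, as in [9].

**Proposition 2.3 (Upper bound):** *Let $0<\varepsilon\le1/4$. Under Assumption 2.1, every $\psi\in\mathcal F_\omega$ satisfies $W_\varepsilon(\psi)\le C\,I_\omega(\varepsilon)$. Moreover, every 1-Lipschitz $\psi:\mathbb R^n\to\mathbb R$ satisfies $W_\varepsilon(\psi)\le C/\varepsilon$.*

***Proof:*** The Fourier transform $\hat\beta_1$ is smooth, real and even, and has no zero on some ball about the origin. Choose a smooth, real, even function $\hat\phi$, supported in that ball and equal to 1 near the origin. Define Schwartz functions $\gamma$ and $\theta$ by

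$$\hat\gamma=\hat\phi/\hat\beta_1,\qquad \hat\theta=\big(\hat\phi-\hat\phi(2\,\cdot)\big)/\hat\beta_1.$$

All moments of $\theta$ vanish, as do all moments of $\phi$ except $\int\phi=1$. With $\phi_k:=2^{kn}\phi(2^k\cdot)$, and $\theta_k$ defined likewise, we have

$$\psi*\phi_J=(\psi*\gamma)*\beta_1+\sum_{k=1}^J(\psi*\theta_k)*\beta_{2^{-k}}. \tag{6}$$

Let $\psi\in\mathcal F_\omega$. After subtracting an affine function we may assume $|\psi(x)|\le\frac12\|x\|^2$. Then $|\psi*\gamma|\le C$ within distance 1 of $X$. At almost every point, the second-order Taylor remainder of $\psi$ for an increment $y$ is at most $\|y\|^2\omega(\|y\|)$. The moment conditions therefore give

$$|\psi*\theta_k|+|\psi-\psi*\phi_k|\le C4^{-k}\omega(2^{-k}) \tag{7}$$

almost everywhere, and everywhere by continuity. Applying Lemma 2.2 to (6) yields $W(\psi*\phi_J)\le C+C\sum_{k=1}^J\omega(2^{-k})$. Take the least $J\ge0$ with $C4^{-J}<\varepsilon$, where $C$ is the constant in (7). The first claim follows from (4) on comparing the sum with $I_\omega(\varepsilon)$.

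For 1-Lipschitz $\psi$ with $\psi(0)=0$, the right-hand side of (7) is replaced by $C2^{-k}$. Then $W(\psi*\phi_J)\le C2^J$, and we take $2^J$ of order $1/\varepsilon$. ■

## 3. A smooth function that requires large weight

From now on $n\ge2$. Proposition 2.3 pays separately for each scale. We show that this is unavoidable by constructing a function for which no single set can be useful at many scales at once.

At scales well above the distance to $K$, the function $\mathrm d^2_K$ is too small to contribute. At scales well below it, (2) makes $h_K$ affine along long segments. It then has only the freedom of a function of $n-1$ variables, and cannot follow an irregular pattern in $n$ variables. Counting arguments of this kind go back to work on superpositions [10]. Our function is built from plateaus on a Cantor set, in the manner of Whitney [11].

Let $b$ be the least even integer with $q:=3b>3^{16n}$, and set $N:=b^n$ and $Q:=[-\frac12,\frac12]^n$. Cut $Q$ into $N$ congruent cubes and shrink each about its centre by a factor of 3. We label these *children* by the letters of an alphabet $\mathcal A$. Repeating the operation gives a cube $Q_w$ of side $q^{-|w|}$ for every finite word $w$, where $Q_{vw}$ is the image of $Q_w$ under the homothety carrying $Q$ onto $Q_v$. Let $\nu$ be the probability measure with $\nu(Q_w)=N^{-|w|}$, and let $\nu_w$ be its normalized restriction to $Q_w$.

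Fix letters $\alpha_-,\alpha_0,\alpha_+$ that label three consecutive children in the direction $e_1$. Then $Q_{w\alpha_\pm}=Q_{w\alpha_0}\pm\tau_we_1$ with $\tau_w:=q^{-|w|}/b$. Define the averaged second difference

$$\Lambda_w(g):=\int\frac{g(x-\tau_we_1)-2g(x)+g(x+\tau_we_1)}{\tau_w^2}\,d\nu_{w\alpha_0}(x).$$

Let $\chi$ be smooth, equal to 1 on $Q$ and zero outside $2Q$. Let $\chi_w$ be its transport to $Q_w$, and put

$$u_w:=\frac{\tau_w^2}6\big(\chi_{w\alpha_-}-2\chi_{w\alpha_0}+\chi_{w\alpha_+}\big).$$

For signs $\sigma_w\in\{-1,1\}$ to be chosen below, and a constant $c_0>0$, our function is

$$\psi_\omega:=c_0\sum_w\omega(q^{-|w|})\,\sigma_w\,u_w. \tag{8}$$

### 3.1. Analysis of the construction

We begin with the properties that hold for all choices of signs.

**Lemma 3.1:** *Under Assumption 2.1, there is $c_0>0$, depending only on $n$, such that $\psi_\omega\in\mathcal F_\omega$. Moreover, $\Gamma_X(\psi_\omega)=0$ and $\Lambda_w(\psi_\omega)=c_0\,\omega(q^{-|w|})\,\sigma_w$ for all $w$.*

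***Proof:*** The function $u_w$ is supported in the interior of $Q_w$ and is constant on each child of $Q_w$. Hence $\nabla^2u_w$ vanishes outside $Q_w\setminus\bigcup_\alpha Q_{w\alpha}$, and these sets are pairwise disjoint. For $|w|=k$ we have $\|\nabla^2u_w\|\le C$ and

$$\omega(q^{-k})\,\|\nabla^2u_w(x)-\nabla^2u_w(y)\|\le C\omega(q^{-k})\min\{1,q^k\|x-y\|\}\le C\omega(\|x-y\|).$$

At most two words contribute for a given pair $x,y$. The series (8) converges in $C^1$, and its Hessians converge pointwise and boundedly. Thus $\psi_\omega\in\mathcal F_\omega$ for small $c_0$.

Every $u_w$ vanishes at the vertices of $X$, and also at the origin because $b$ is even. So $\Gamma_X(\psi_\omega)=0$.

Finally, $\Lambda_w(u_w)=(1+4+1)/6=1$, and we claim that $\Lambda_w(u_v)=0$ for $v\ne w$. If $Q_v$ is not contained in $Q_w$, then $u_v$ is constant on $Q_w$. Otherwise $Q_v$ lies in a single child of $Q_w$, and $\int u_v\,d\nu=0$. The claim holds in both cases. ■

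Let $\mathcal H$ be the class of convex functions $h:\mathbb R^n\to\mathbb R$ with $h(0)=0$ and the following property: for every $x\in Q$ there are $p$ with $\|p\|\le1$ and a unit vector $e$ such that $p\in\partial h(x)\cap\partial h(x+e)$. Such an $h$ is 1-Lipschitz on $Q$. It is also affine on $[x,x+e]$, with $p$ a subgradient along the whole segment.

General convex Lipschitz functions have metric entropy of order $s^{-n}$ at precision $s^2$ [12]. The next lemma saves one dimension for $\mathcal H$. It adapts Dudley's approximation argument [13], and a related saving for distant point sets is used in nearest neighbour searching [14].

**Lemma 3.2:** *For $0<s\le1$ there is a finite set $\mathcal H_s\subset\mathcal H$ with $\log|\mathcal H_s|\le Cs^{1-n}\log(2/s)$ such that every $h\in\mathcal H$ satisfies $\|h-h'\|_Q\le Cs^2$ for some $h'\in\mathcal H_s$.*

***Proof:*** Let $G$ be the set of points of norm at most $\sqrt n+2$ that have some coordinate in $(2\sqrt n)^{-1}\mathbb Z$. It lies in boundedly many hyperplanes, so it has an $s$-net $G_s$ with at most $Cs^{1-n}$ points.

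Fix $h\in\mathcal H$. For $z\in G_s$, let $y_z$ be the proximal point of $h$ at $z$, so that $p_z:=z-y_z\in\partial h(y_z)$. Let $\ell_z:=h(y_z)+\langle p_z,\cdot-y_z\rangle$, an affine minorant of $h$.

Given $x\in Q$, take $p$ and $e$ as in the definition of $\mathcal H$. Some coordinate of $e$ has modulus at least $1/\sqrt n$. Hence there is $t\in[0,\frac12]$ such that $y:=x+te$ satisfies $y+p\in G$. Choose $z\in G_s$ with $\|y+p-z\|\le s$. Monotonicity of $\partial h$ gives $\|y-y_z\|^2+\|p-p_z\|^2\le s^2$, and so

$$h(y)-\ell_z(y)\le\langle p-p_z,\,y-y_z\rangle\le s^2/2.$$

The function $h-\ell_z$ is affine and nonnegative on $[x,x+e]$. Since $t\le\frac12$, we obtain $h(x)-\ell_z(x)\le s^2$.

On $Q$, therefore, $h$ is within $s^2$ of a maximum of at most $|G_s|$ affine functions. Those that were used have slopes of norm at most 2 and intercepts bounded by $C$. Rounding their coefficients to multiples of $s^2$ costs a further error $Cs^2$ and leaves at most $(C/s^2)^{(n+1)|G_s|}$ possible maxima. We keep one member of $\mathcal H$ for each maximum that occurs. ■

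We now choose signs that are almost uncorrelated with $\mathcal H$ inside every cube. Independent signs would leave exceptional cubes, so we use random signs that exhibit only few local patterns.

**Lemma 3.3:** *There are signs $\sigma_w$ such that $\sum_{l\ge0}Z_l\le C$, where*

$$Z_l:=\sup_v\ \sup_{h\in\mathcal H}\ N^{-l}\Big|\sum_{|w|=l}\sigma_{vw}\Lambda_w(h)\Big|$$

*and $v$ ranges over all finite words.*

***Proof:*** For $t=0,1,\dots$, let $\zeta_t$ be a random function on $\mathcal A^{8n(t+1)-t}$, all values of all the $\zeta_t$ being independent uniform signs. Given a word $w$, write it backwards and pad it with a fixed letter to obtain a sequence $(y_1,y_2,\dots)$. Set

$$\sigma_w:=\prod_{t=0}^{|w|-1}\zeta_t(y_{t+1},\dots,y_{8n(t+1)}).$$

Clearly $Z_0\le C$. Fix $l\ge1$ and put $\lambda:=q^l$.

*Step 1: a maximal inequality.* Consider the sequence attached to $vw$, where $|w|=l$. Its first $l$ entries are the letters of $w$. The factors with $t\ge l$ do not depend on $w$, and the others involve only $y_1,\dots,y_{8nl}$. Up to a common sign, the pattern $(\sigma_{vw})_{|w|=l}$ therefore depends on $v$ only through $(y_{l+1},\dots,y_{8nl})$. This tuple takes at most $N^{8nl}$ values.

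Let $t^*:=\lfloor l/(8n)\rfloor$, so that $t^*<l<8n(t^*+1)$, and condition on all $\zeta_t$ with $t\ne t^*$. For a fixed tuple, $\zeta_{t^*}$ gives independent signs to the blocks of words that share $(y_{t^*+1},\dots,y_l)$. Each block has $N^{t^*}\le\lambda^{1/8}$ elements.

We use the following standard bound [15, Section 2.5]. The expected maximum of the absolute values of $M$ Rademacher sums, each with coefficient vector of norm at most $R$, is at most $R\sqrt{2\log(2M)}$. Applying the Cauchy–Schwarz inequality within each block, we get, for every finite set $F\subset\mathbb R^{\mathcal A^l}$,

$$\mathbb E\,\sup_v\max_{z\in F}\Big|\sum_{|w|=l}\sigma_{vw}z_w\Big|\le C\Big(\lambda^{1/8}\,(l+\log|F|)\,\max_{z\in F}\|z\|_2^2\Big)^{1/2}. \tag{9}$$

*Step 2: size of the second differences.* Write $z(g):=(\Lambda_w(g))_{|w|=l}$. By definition, $\|z(g)\|_\infty\le C\lambda^2\|g\|_Q$.

For $h\in\mathcal H$, the entries of $z(h)$ are nonnegative. The cubes of level $l$ form at most $\lambda^{n-1}$ rows parallel to $e_1$. On a line, the second differences of step $\tau$ of a convex 1-Lipschitz function, taken over disjoint intervals, add up to at most $2\tau$. So the entries of $z(h)$ in one row add up to at most $2/\tau_w=2b\lambda$. Hence $\|z(h)\|_\infty\le C\lambda$ and $\|z(h)\|_1\le C\lambda^n$. For $h,h'\in\mathcal H$ we conclude that

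$$\|z(h)\|_2^2\le C\lambda^{n+1},\qquad \|z(h-h')\|_2^2\le C\lambda^{n+2}\|h-h'\|_Q. \tag{10}$$

*Step 3: approximation at two precisions.* Put $s_1:=\lambda^{-3/4}$ and $s_2:=\lambda^{-1-1/(4n)}$. For $h\in\mathcal H$, let $h_i\in\mathcal H_{s_i}$ be given by Lemma 3.2, and write

$$h=h_1+(h_2-h_1)+(h-h_2).$$

By Lemma 3.2 and (10):

- The vectors $z(h_1)$ have squared norm at most $C\lambda^{n+1}$, and the logarithm of their number is at most $Cl\lambda^{3(n-1)/4}$.
- The vectors $z(h_2-h_1)$ have squared norm at most $C\lambda^{n+1/2}$, and the logarithm of their number is at most $Cl\lambda^{n-3/4}$.
- The remainder satisfies $\|z(h-h_2)\|_\infty\le C\lambda^{-1/(2n)}$.

In each of the first two cases, the product of the two bounds is at most $Cl\lambda^{2n-1/4}$; the first case uses $n\ge2$. Since $N^l=3^{-nl}\lambda^n$, inequality (9) gives

$$\mathbb EZ_l\le C\sqrt l\,\big(3^nq^{-1/16}\big)^l+Cq^{-l/(2n)}.$$

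This is summable because $q>3^{16n}$. Some realization of the signs therefore satisfies $\sum_lZ_l\le C$. ■

We fix these signs in (8) and, for $J\ge1$, introduce the linear functional

$$T_J(g):=\sum_{|w|<J}\nu(Q_w)\,\sigma_w\,\Lambda_w(g).$$

It vanishes on constants. By its definition and Lemma 3.1,

$$|T_J(g)|\le Cq^{2J}\|g\|_X,\qquad T_J(\psi_\omega)=c_0\sum_{k<J}\omega(q^{-k}). \tag{11}$$

In contrast, its value at a single squared distance function is bounded independently of $J$.

**Proposition 3.4 (Contribution of one set):** *For every nonempty closed $K\subset\mathbb R^n$ and every $J\ge1$,*

$$|T_J(\mathrm d^2_K)|\le C\big(1+\Gamma_X(h_K)\big).$$

***Proof:*** Call $Q_w$ *far* if $\operatorname{dist}(Q_w,K)\ge q^{-|w|}$, and *near* otherwise.

*Near cubes.* If $Q_w$ is near and $|w|=k$, then $\operatorname{dist}(x,K)\le(1+\sqrt n)q^{-k}$ on $Q_w$. Also,

$$\nu(Q_w)\,|\Lambda_w(\mathrm d^2_K)|\le Cq^{2k}\int_{Q_w}\mathrm d^2_K\,d\nu.$$

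For fixed $x$, the sum of $q^{2k}\mathrm d^2_K(x)$ over all $k$ with $\operatorname{dist}(x,K)\le(1+\sqrt n)q^{-k}$ is a geometric sum bounded by $C$. Integrating against $\nu$ shows that the near cubes contribute at most $C$ in total.

*Far cubes.* Descendants of far cubes are far, and each far cube lies in a unique maximal one. Let $Q_v$ be a maximal far cube, with centre $x_v$ and side $s$. Choose $p_0\in\mathrm P_K(x_v)$ and set

$$L_v:=1+s^{-1}\sup\{\|p-p_0\|:\ p\in\mathrm P_K(x),\ x\in Q_v\},$$

$$h(y):=\frac{h_K(x_v+sy)-h_K(x_v)-s\langle p_0,y\rangle}{L_vs^2}.$$

Every segment from a point of $Q_v$ to one of its projections has length at least $s$. Thus (2) shows that $h\in\mathcal H$. The function $h^0(y):=y_1^2/2$ also belongs to $\mathcal H$, with $e=e_2$. By self-similarity,

$$\Lambda_{vw}(\mathrm d^2_K)=1-\Lambda_{vw}(h_K)=\Lambda_w(h^0)-L_v\Lambda_w(h).$$

By Lemma 3.3, the cube $Q_v$ and its descendants contribute at most $C\nu(Q_v)(1+L_v)$.

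The maximal far cubes are disjoint, so it remains to bound $L_v$. If $Q_v\ne Q$, its parent is near. All points of $Q_v$ are then within $Cs$ of $K$, whence $L_v\le C$.

If $Q_v=Q$, then (3) shows that $g:=h_K-h_K(0)-\langle p_0,\cdot\rangle$ takes values in $[0,2^n\Gamma_X(h_K)]$ on $X$. For $x\in Q$ and $p\in\mathrm P_K(x)$ we have $p-p_0\in\partial g(x)$, and the ball of radius $\frac12$ about $x$ lies in $X$. Hence $\|p-p_0\|\le2^{n+1}\Gamma_X(h_K)$, which completes the proof. ■

The two halves of the argument now combine to give the main result.

**Theorem 3.5 (Sharp order of the weight):** *For every $n\ge2$ there are $c,C,\varepsilon_0>0$, depending only on $n$, such that under Assumption 2.1*

$$c\int_{\sqrt\varepsilon}^1\frac{\omega(t)}t\,dt\ \le\ W_\varepsilon(\psi_\omega)\ \le\ \sup_{\psi\in\mathcal F_\omega}W_\varepsilon(\psi)\ \le\ C\int_{\sqrt\varepsilon}^1\frac{\omega(t)}t\,dt\qquad(0<\varepsilon\le\varepsilon_0).$$

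***Proof:*** In view of Lemma 3.1 and Proposition 2.3, only the first inequality remains. Let $\Pi=\sum_i\rho_i\mathrm d^2_{K_i}$ have total weight $\rho$ and satisfy $\|\psi_\omega-\kappa-\Pi\|_X\le\varepsilon$. Since $\Gamma_X(\psi_\omega)=0$,

$$\sum_i\rho_i\Gamma_X(h_{K_i})=\frac{n\rho}2-\Gamma_X(\Pi)\le\frac{n\rho}2+2\varepsilon.$$

Put $S_J:=\sum_{k<J}\omega(q^{-k})$, which is at least 1. Proposition 3.4 and (11) give a constant $C_1$, depending only on $n$, such that

$$c_0S_J\le C_1\big(\rho+q^{2J}\varepsilon\big)\qquad\text{for all }J\ge1.$$

Let $J$ be the largest integer with $C_1q^{2J}\varepsilon\le c_0/2$. For $\varepsilon_0$ small we have $J\ge1$, and then $\rho\ge c_0S_J/(2C_1)$. Maximality of $J$ gives $q^{-J}\le C\sqrt\varepsilon$. Hence $I_\omega(\varepsilon)\le S_J\log q+C\le CS_J$, and the claim follows. ■

**Corollary 3.6:** *Fix $n\ge2$.*

*(a) The supremum of $W_\varepsilon$ over functions with a 1-Lipschitz gradient has order $\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

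*(b) Under Assumption 2.1, $W$ is finite on all of $\mathcal F_\omega$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.*

*(c) The functions with $W=\infty$ form a dense $G_\delta$ subset of $C^2(X)$. In particular, they include strongly convex functions and strongly concave functions.*

***Proof:*** Item (a) is the case $\omega\equiv1$ of Theorem 3.5, and (b) follows on letting $\varepsilon\downarrow0$.

For (c), the sets $\{W\le M\}$ are closed by (4), so it suffices to prove density. Take $\omega(t)=2/(2-\log t)$ for $t\le1$ and $\omega(t)=1$ for $t\ge1$. Then $\psi_\omega$ is $C^2$ and $W(\psi_\omega)=\infty$. For a polynomial $g$, a smooth cutoff and item (b) with the modulus $t\mapsto t$ give $W(-g)<\infty$. Subadditivity then forces $W(g+s\psi_\omega)=\infty$ for every $s>0$. Since polynomials are dense in $C^2(X)$, the claim follows. ■

**Remark 3.1:** By Proposition 2.1(c), a single set of weight 1 in $\mathbb R^{n+1}$ represents $\psi_\omega$ exactly on $X\times\{0\}$, up to a constant. Adding one variable that is fixed by a hard constraint can thus lower the required weight from infinity to at most 1.

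## 4. Polyhedral functions

The function (8) is intricate. Among nonsmooth functions there are much simpler ones with infinite weight, even though they are concave and so have $\bar\mu=0$. Recall that a polytope is *simplicial* if its facets are simplices. The rigidity step in the next proof is the classical argument for their indecomposability [16].

**Theorem 4.1 (Simplicial polytopes):** *Let $n\ge3$, let $a_1,\dots,a_m$ be the vertices of a full-dimensional simplicial polytope in $\mathbb R^n$, and let $\psi(x):=-\max_j\langle a_j,x\rangle$. If the vertices lie on a sphere, then $W(\psi)=0$. Otherwise $W_\varepsilon(\psi)$ has order $1/\varepsilon$ as $\varepsilon\downarrow0$, with constants depending on the polytope.*

***Proof:*** The first statement follows from (5) after adding a linear function. In the second, the upper bound comes from Proposition 2.3.

For the lower bound, let $0<\delta\le1$ and suppose that $\Pi$ approximates $\psi$ within $\delta\varepsilon$, up to a constant. By homogeneity, $\Pi(\delta\,\cdot)/\delta=\sum_i\delta\rho_i\mathrm d^2_{K_i/\delta}$ approximates $\psi$ within $\varepsilon$. Thus $W_{\delta\varepsilon}(\psi)\ge W_\varepsilon(\psi)/\delta$. It therefore suffices to show that $W(\psi)=0$ forces the vertices onto a sphere.

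*Step 1: reduction to single sets.* Suppose that $W(\psi)=0$. Then $H:=-\psi$ is, up to constants, a uniform limit on $X$ of sums $\sum_i\rho_ih_{K_i}$ whose total weights tend to zero. The polytopes $X_j:=\{x\in X:H(x)=\langle a_j,x\rangle\}$ are full-dimensional, contain the origin and cover $X$. Put $D:=\sum_j\Gamma_{X_j}$. Then $D(H)=0$, while $\Gamma_X(H)>0$ by (3). Along the approximating sequence,

$$\sum_i\rho_i\big(1+D(h_{K_i})\big)\to0,\qquad \sum_i\rho_i\Gamma_X(h_{K_i})\to\Gamma_X(H)>0.$$

From each sum, select a set that minimizes the ratio $(1+D(h_{K_i}))/\Gamma_X(h_{K_i})$. This gives closed sets $K^k$ with

$$t_k:=1/\Gamma_X(h_{K^k})\to0,\qquad t_kD(h_{K^k})\to0.$$

Let $p_0^k$ and $p_j^k$ be projections onto $K^k$ of the origin and of the mean of the vertices of $X_j$, respectively. Set

$$g_k:=t_k\big(h_{K^k}-h_{K^k}(0)-\langle p_0^k,\cdot\rangle\big),\qquad v_j^k:=t_k(p_j^k-p_0^k).$$

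By (3), we have $0\le g_k\le2^n$ on $X$, and on $X_j$ the function $g_k$ is within $o(1)$ of an affine function with slope $v_j^k$. Along a subsequence, therefore, $v_j^k\to v_j$ and $g_k\to g$ uniformly on $X$. Since $g(0)=0$, we have $g=\langle v_j,\cdot\rangle$ on $X_j$. Since $\Gamma_X(g)=1$, the $v_j$ are not all equal.

*Step 2: rigidity.* If $[a_i,a_j]$ is an edge, then $X_i\cap X_j$ spans the hyperplane orthogonal to $a_i-a_j$. Hence $v_i-v_j=\theta_{ij}(a_i-a_j)$ for some scalar $\theta_{ij}$. Summing around a triangular face shows that its three scalars coincide. The scalars are thus constant on each facet.

As $n\ge3$, adjacent facets share an edge, so all the scalars equal one number $\theta$. Consequently $v_j=\theta a_j+v$ for some vector $v$, and $\theta\ne0$.

*Step 3: the sphere.* The triangle inequality gives $\|p_0^k\|\le\|p_j^k\|\le\|p_0^k\|+2\sqrt n$. With $z_k:=t_kp_0^k$, it follows that $\|v_j^k+z_k\|-\|z_k\|\to0$, and so

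$$\frac{\|v_j^k\|^2+2\langle v_j^k,z_k\rangle}{1+\|z_k\|}\to0.$$

Passing to a further subsequence, we obtain $(\eta,z)\ne(0,0)$ with $\eta\|v_j\|^2+2\langle v_j,z\rangle=0$ for all $j$. The $v_j$ affinely span $\mathbb R^n$, so $\eta\ne0$. They therefore lie on a sphere, and so do the $a_j$. ■

For example, let $n\ge3$ and $w_1,\dots,w_n>0$. The points $\pm w_ie_i$ are the vertices of a simplicial polytope, and they lie on a sphere exactly when all the $w_i$ are equal. Thus $-\max_iw_i|x_i|$ has $W=0$ for equal coefficients, and needs weight of order $1/\varepsilon$ for every other choice.

## 5. Concluding remarks

Soft constraints can approximate any continuous cost on a cube. From dimension two on, however, curvature does not determine the total weight they need, and hence does not determine the proximal parameter of a self-stabilizing model. We have found the exact worst-case order of this weight over the classes $\mathcal F_\omega$, and the exact order for concave functions associated with simplicial polytopes in dimension at least three.

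These results concern the representation of costs and are not iteration bounds. The constants grow rapidly with $n$, and we have not tried to optimize them. Two questions remain open. One is to characterize the individual functions with $W<\infty$. The other is to determine the trade-off between the number of sets, which is small in Proposition 2.1(a), and the total weight, which is small in Proposition 2.3.

## References

[1] van Ackooij W, de Oliveira W. Algorithms for nonsmooth optimization models under distance-to-set penalties. Optimization. 2025. doi: 10.1080/02331934.2025.2567647

[2] Xu J, Chi EC, Lange K. Generalized linear model regression under distance-to-set penalties. In: Advances in Neural Information Processing Systems 30; 2017.

[3] Keys KL, Zhou H, Lange K. Proximal distance algorithms: theory and practice. J Mach Learn Res. 2019;20(66):1–38.

[4] Asplund E. Čebyšev sets in Hilbert space. Trans Amer Math Soc. 1969;144:235–240.

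[5] Ash PF, Bolker ED. Generalized Dirichlet tessellations. Geom Dedicata. 1986;20:209–243.

[6] Kunisch K, Vásquez-Varas D. Structure preserving approximation of semiconcave functions. 2026. arXiv:2602.07770.

[7] Bauschke HH, Bui MN, Wang X. On sums and convex combinations of projectors onto convex sets. J Approx Theory. 2019;242:31–57.

[8] Ongie G, Willett R, Soudry D, Srebro N. A function space view of bounded norm infinite width ReLU nets: the multivariate case. In: International Conference on Learning Representations; 2020.

[9] Frazier M, Jawerth B. Decomposition of Besov spaces. Indiana Univ Math J. 1985;34:777–799.

[10] Vitushkin AG, Khenkin GM. Linear superpositions of functions. Russian Math Surveys. 1967;22(1):77–125.

[11] Whitney H. A function not constant on a connected set of critical points. Duke Math J. 1935;1:514–517.

[12] Bronshtein EM. ε-entropy of convex sets and functions. Siberian Math J. 1976;17:393–398.

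[13] Dudley RM. Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory. 1974;10:227–236.

[14] Arya S, Malamatos T, Mount DM. Space-time tradeoffs for approximate nearest neighbor searching. J ACM. 2009;57(1):Article 1.

[15] Boucheron S, Lugosi G, Massart P. Concentration inequalities: a nonasymptotic theory of independence. Oxford: Oxford University Press; 2013.

[16] Shephard GC. Decomposable convex polyhedra. Mathematika. 1963;10:89–95.
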